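\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the refined Levenshtein bound]{A short proof of the refined third Levenshtein bound in $q$-ary Hamming spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Danev and Stoyanova used the integrality of distances to sharpen the third Levenshtein bound for $q$-ary codes of length $n\geq q$. We derive their bound, in the whole range of distances of the third Levenshtein bound, from one elementary identity. The proof needs no Krawtchouk expansion, no quadrature formula, and no assumption $n\geq q$. By shortening, we also prove their refined fourth bound in its whole range (with $n\geq3$), without the positivity hypothesis under which it was stated.
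\end{abstract}

\maketitle

\section{Introduction}

Fix integers $n,q\geq2$. The Hamming space $H(n,q)$ consists of the words of length $n$ over $\{0,1,\ldots,q-1\}$, and $d(x,y)$ counts the positions $i$ with $x_i\neq y_i$. For a positive integer $d$, we write $A_q(n,d)$ for the largest size of a code $C\subset H(n,q)$ whose distinct words are at distance at least $d$. In \cite{BDS} this number is denoted by $A_q(n,s)$, with $s=1-2d/n$.

Levenshtein \cite{Lev95,Lev} obtained a sequence of upper bounds $L_m(n,s;q)$ from Delsarte's linear programming method \cite{Del}. The $m$-th bound comes from a polynomial of degree $m$ and applies in its own range of distances. The third one concerns distances slightly below $(1-1/q)n$. For binary codes this region was studied by McEliece (see \cite[Chapter 17]{MWS}), Tiet\"av\"ainen \cite{T} and Krasikov--Litsyn \cite{KL}. More recently, Balla \cite{Bal} used Gram matrices to prove $A_q(n,d)\leq(2+o(1))(q-1)n$ for fixed $q$ and $0\leq(1-1/q)n-d=o(n^{1/3})$.

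Boyvalenkov, Danev and Stoyanova \cite{BDS} replaced the double zero of Levenshtein's cubic by the two neighbouring integer distances. Their main result \cite[Theorem 4.4]{BDS} is the resulting explicit bound, proved for $n\geq q\geq2$. Its proof starts from closed forms for the four Krawtchouk coefficients of the new cubic. Two of them are shown to be positive in separate lemmas, by concavity and estimates at the ends of the range. The positivity of the constant coefficient is deduced from Levenshtein's quadrature formula.

We keep the cubic but do not compute its Krawtchouk expansion. Instead we divide it by the quadratic that vanishes at Levenshtein's two nodes. Two applications of a one-coordinate multiplication rule then give an identity (Lemma \ref{identity}) in which the rounding of the zero causes just one negative term. Its coefficient is at most $q^2/4$ in absolute value, and it is absorbed by a term with coefficient $(q-1)(n-1)$. The denominator of the bound appears as a positive number plus a non-negative one. Summing the identity over the code finishes the proof.

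The bound and the cubic are due to \cite{BDS}, and the summation argument is Delsarte's. Building admissible polynomials as products of positive definite factors goes back to McEliece--Rodemich--Rumsey--Welch \cite{MRRW} and Levenshtein; formula \eqref{quadratic} below is an elementary form of the Christoffel--Darboux factor in Levenshtein's cubic. The closest argument known to us is that of Cohn and Zhao \cite[Proposition 23]{CZ}. They use such products for polynomials with pairs of consecutive zeros, in a setting where the quadrature nodes are themselves integer distances. Here one node need not be an integer, and the point is to control the remainder that this produces.

Section 2 contains the multiplication rule and the notation. In Section 3 we prove the bound and deduce the $q$-ary McEliece bound. Section 4, which is not needed for that proof, removes the hypothesis on Krawtchouk coefficients from the refined fourth bound \cite[Theorem 5.1]{BDS}. No result from the literature is used in the proofs.

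\section{Preliminaries}

\subsection{Coordinate kernels}

Put $N=(q-1)n$. For $x,y\in H(n,q)$, let $\phi_i=\phi_i(x,y)$ equal $q-1$ if $x_i=y_i$ and $-1$ otherwise. Set
\[
u=\sum_{i=1}^n\phi_i=N-q\,d(x,y),\qquad u_i=\sum_{l\neq i}\phi_l .
\]
Since $\phi_i^2=q-1+(q-2)\phi_i$, for every real $r$ we have
\begin{equation}\label{rule}
\phi_i\cdot(u+r)=q-1+\phi_i\cdot(u_i+r+q-2).
\end{equation}
We also need the following standard fact.

\begin{lemma}\label{positive}
If $P$ is a polynomial in $\phi_1,\ldots,\phi_n$ with non-negative coefficients, then $\sum_{x,y\in C}P(x,y)\geq0$ for every $C\subset H(n,q)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive $q$-th root of unity. Then $\phi_i=\sum_{k=1}^{q-1}\zeta^{k(x_i-y_i)}$. Hence $P$ is a non-negative combination of functions $\zeta^{h\cdot(x-y)}$ with $h\in\mathbb{Z}^n$. The sum of such a function over $C\times C$ is $\left|\sum_{x\in C}\zeta^{h\cdot x}\right|^2$.
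\end{proof}

\subsection{Parameters of the third Levenshtein bound}

Define integers $j$ and $\sigma$ by
\begin{equation}\label{j}
d=n-1-\frac{n-2+j}{q},\qquad \sigma=N-qd=j+q-2 .
\end{equation}
We assume $\sigma\geq0$ throughout. The range of $L_3(n,s;q)$ is $0\leq j<(S_1-q)/2$, where $S_1=\sqrt{q^2+4(q-1)(n-2)}$. Equivalently,
\begin{equation}\label{range}
j\geq0,\qquad j(j+q)<(q-1)(n-2).
\end{equation}
The double zero of Levenshtein's cubic lies at the (real) distance
\[
d_0=n-\frac{j(n-1)}{q(j+q-1)} .
\]
In the variable $u$ it lies at $-w$, where
\begin{equation}\label{wc}
w:=qd_0-N=\frac{N+j}{\sigma+1},\qquad\text{so that}\qquad
c:=w-j=N-\sigma w=\frac{N-j\sigma}{\sigma+1}.
\end{equation}

\section{The refined bound in the range of $L_3(n,s;q)$}

\subsection{Proof of the bound}

Let $a=q\lfloor d_0\rfloor$ and $\alpha=a-N$. Thus $\alpha$ is an integer and $\alpha\leq w<\alpha+q$. Up to a positive factor, the cubic of \cite{BDS} is
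\[
f(u)=(u-\sigma)(u+\alpha)(u+\alpha+q).
\]
Dividing the product of its last two factors by $u+w$, we get
\begin{equation}\label{division}
(u+\alpha)(u+\alpha+q)=(u+w)(u+v)-\theta,
\end{equation}
where
\[
v=2\alpha+q-w>\alpha,\qquad \theta=(w-\alpha)(\alpha+q-w)\in[0,q^2/4].
\]

\begin{lemma}\label{identity}
Put $\Delta=c(N+v)+\theta\sigma$. For every pair of words,
\begin{equation}\label{main}
f(u)=\sum_{i=1}^n\phi_i\cdot(u_i+c)(u_i+v+q-2)+\bigl[(q-1)(n-1)+c-\theta\bigr]u+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Take $r=w-\sigma$ in \eqref{rule}, sum over $i$, and subtract $\sigma w$. By \eqref{wc}, this gives
\begin{equation}\label{quadratic}
(u-\sigma)(u+w)=c+\sum_i\phi_i\cdot(u_i+c).
\end{equation}
Multiply by $u+v$ and use \eqref{rule} with $r=v$. The right side becomes
\[
c(u+v)+(q-1)\sum_i(u_i+c)+\sum_i\phi_i\cdot(u_i+c)(u_i+v+q-2),
\]
and its middle term equals $(q-1)(n-1)u+cN$. By \eqref{division}, subtracting $\theta(u-\sigma)$ gives $f(u)$.
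\end{proof}

\begin{lemma}\label{signs}
In the range \eqref{range} we have
\begin{equation}\label{three}
c>0,\qquad v+q-2>0,\qquad \theta\leq(q-1)(n-1).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from $j\sigma\leq j(j+q)<N$.

Since $N>q-1$, we have $w>1$. The integer $\alpha+q>w$ is therefore at least $2$, and $v>\alpha\geq2-q$.

Finally, \eqref{range} gives $0\leq j<n-2$. So $n-2+j$, which is a multiple of $q$ by \eqref{j}, is positive and less than $2(n-1)$. Hence $q/2\leq n-1$. As $q/2\leq q-1$ too, we get $\theta\leq q^2/4\leq(q-1)(n-1)$.
\end{proof}

\begin{theorem}\label{third}
Let $n,q\geq2$ and let $j$ satisfy \eqref{range}. Then
\begin{equation}\label{bound}
A_q(n,d)\leq\frac{a(a+q)dq}{a^2(2-q-j)+Da+E},
\end{equation}
where $a=q\lfloor d_0\rfloor$ and
\[
D=(j+q-1)[2n(q-1)-q]+q,\qquad E=-n(n-1)(q-1)^2(j+q).
\]
The denominator equals $\Delta$ and is positive.
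\end{theorem}

\begin{proof}
By \eqref{three} we have $c>0$ and $N+v>N-q+2>0$, so $\Delta>0$. By \eqref{main} and \eqref{three}, $f(u)-\Delta$ is a polynomial in the $\phi_i$ with non-negative coefficients. For two words at distance $z$,
\[
f(u)=q^3(d-z)(\lfloor d_0\rfloor-z)(\lfloor d_0\rfloor+1-z).
\]
This equals $a(a+q)dq$ for $z=0$ and is non-positive for integers $z\geq d$. Thus, for a code $C$ with distances at least $d$, Lemma \ref{positive} gives
\[
|C|^2\Delta\leq\sum_{x,y\in C}f(u(x,y))\leq|C|\,a(a+q)dq .
\]

It remains to write $\Delta$ in the stated form. The constant terms in \eqref{division} give $\theta=wv-\alpha(\alpha+q)$. Since $c+\sigma w=N$, we obtain
\[
\Delta=N(c+v)-\sigma\alpha(\alpha+q)=N(2\alpha+q-j)-\sigma\alpha(\alpha+q).
\]
With $\alpha=a-N$ this reads
\[
\Delta=-\sigma a^2+\bigl[(\sigma+1)(2N-q)+q\bigr]a-N(N-q+1)(j+q),
\]
which is the denominator in \eqref{bound}.
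\end{proof}

\begin{remark}
In \cite{BDS} the number $a$ is defined as $\frac{(n-1)(q-1)(q+j)}{q+j-1}+eq$, where $e\in(0,1]$ makes $d_0+e$ an integer. The fraction equals $q(d_0-1)$, so this number is $q(d_0+e-1)=q\lfloor d_0\rfloor$. Hence Theorem \ref{third} is exactly \cite[Theorem 4.4]{BDS}, with the assumption $n\geq q$ dropped.
\end{remark}

\begin{example}
Take $q=4$, $n=11$ and $d=7$, as in \cite[Example 4.5]{BDS}. Then $N=33$, $\sigma=5$, $w=6$, $v=4$ and $j=c=\alpha=\theta=3$. The identity \eqref{main} is
\[
(u-5)(u+3)(u+7)=\sum_{i=1}^{11}\phi_i\cdot(u_i+3)(u_i+6)+30u+126,
\]
and it yields $A_4(11,7)\leq28\cdot36\cdot40/126=320$.
\end{example}

\subsection{Comparison with the bounds of Levenshtein and McEliece}

By \eqref{division} at $u=N$, the bound \eqref{bound} can be written as
\begin{equation}\label{theta-form}
A_q(n,d)\leq(N-\sigma)\,\frac{(N+w)(N+v)-\theta}{c(N+v)+\theta\sigma}.
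\end{equation}
Deleting the two terms with $\theta$ leaves $(N-\sigma)(N+w)/c$. This is the value $L_3(n,s;q)$ given by Levenshtein's cubic $(u-\sigma)(u+w)^2$. So the refinement is strict precisely when $\theta>0$, that is, when $d_0$ is not an integer.

\begin{corollary}\label{mceliece}
In the range \eqref{range},
\begin{equation}\label{expansion}
A_q(n,d)\leq(N-\sigma)(j+q)+j(\sigma+1)^2+\frac{j(j-1)\sigma(\sigma+1)^2}{N-j\sigma}.
\end{equation}
In particular, if $q$ is fixed, $n\to\infty$ and $0\leq j=o(\sqrt n)$, then
\[
A_q(n,d)\leq(1+o(1))(q-1)(j+q)n .
\]
\end{corollary}

\begin{proof}
From \eqref{wc} we get
\[
\frac{N+w}{c}=\frac{N(j+q)+j}{N-j\sigma}=j+q+\frac{j(\sigma+1)^2}{N-j\sigma}.
\]
Multiplication by $N-\sigma=(N-j\sigma)+(j-1)\sigma$ gives the right side of \eqref{expansion}. For $j=o(\sqrt n)$ the last fraction is $o(j+q)$.
\end{proof}

\begin{remark}
For fixed $q$ and $j=\kappa n^\gamma$, expanding \eqref{expansion} gives the asymptotic formulas of \cite[Corollary 4.6]{BDS} when $0\leq\gamma<3/7$, and when $\gamma=1/2$ and $\kappa^2<q-1$. For $3/7\leq\gamma<1/2$ the expansion has a further term of order $j^7/n^2$. It is not covered by the error term $o(n)$ printed there, and in that case we claim only \eqref{expansion}.
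\end{remark}

\section{The refined bound in the range of $L_4(n,s;q)$}

For $n\geq3$, the range of the fourth Levenshtein bound is
\begin{equation}\label{range4}
\frac{S_1-q}{2}\leq j<\frac{S_2+q}{2}-1,\qquad S_2=\sqrt{q^2+4(q-1)(n-3)}.
\end{equation}
The refinement in \cite[Theorem 5.1]{BDS} assumes that the Krawtchouk coefficients of a certain quartic are non-negative. We avoid this assumption by shortening the code. Shortening lowers $j$ by $q-1$, so we first allow small negative values of $j$.

\begin{lemma}\label{negative}
The conclusions of Theorem \ref{third} also hold for $n,q\geq2$ and $2-q\leq j<0$.
\end{lemma}

\begin{proof}
We have $\sigma\geq0$, and the proof of Theorem \ref{third} uses \eqref{range} only through \eqref{three}. Here $c>0$ because $j\sigma\leq0$. The proof of $v+q-2>0$ is unchanged, and so is the estimate for $\theta$ when $q\leq2(n-1)$.

Suppose that $q\geq2n-1$. From $\sigma\geq0$ we get $d\leq n-1$, so $-j\leq n-2$ by \eqref{j}, and $j+q-1\geq n$. Therefore
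\[
0<q(d_0-n)=\frac{-j(n-1)}{j+q-1}\leq n-2 .
\]
It follows that $w-\alpha=q(d_0-\lfloor d_0\rfloor)\leq n-2$, and $\theta\leq q(n-2)\leq(q-1)(n-1)$.
\end{proof}

\begin{theorem}\label{fourth}
Let $n\geq3$ and $q\geq2$, and let $j$ satisfy \eqref{range4}. Put $b=\left\lfloor n-\frac{(j-q+1)(n-2)}{qj}\right\rfloor$. Then
\[
A_q(n,d)\leq\frac{q^3b(b-1)(n(q-1)-j-q+2)}{(1-j)q^2b^2+C_1qb-C_2},
\]
where
\begin{align*}
C_1&=j(q-1)(2n-1)+j-q,\\
C_2&=(q-1)(n-1)[(q-1)(j+1)n+2(j-q+1)].
\end{align*}
\end{theorem}

\begin{proof}
Splitting a code according to its last symbol gives the standard inequality $A_q(n,d)\leq qA_q(n-1,d)$. Mark the parameters of the pair $(n-1,d)$ with primes. By \eqref{range4} the integer $j$ is positive, and
\[
N'=(q-1)(n-1),\qquad j'=j-q+1,\qquad \sigma'=j-1,\qquad a'=q(b-1).
\]
Moreover, $2-q\leq j'<(S_2-q)/2$ and $S_1'=S_2$. So Theorem \ref{third} or Lemma \ref{negative} applies in length $n-1$, and
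\[
A_q(n,d)\leq\frac{q^3b(b-1)\cdot qd}{\Delta'} .
\]
Here $qd=n(q-1)-j-q+2$ and
\begin{align*}
\Delta'&=(1-j)q^2(b-1)^2+\bigl[j(2N'-q)+q\bigr]q(b-1)-N'(n-2)(q-1)(j+1)\\
&=(1-j)q^2b^2+\bigl[2jN'+(j-1)q\bigr]qb-N'\bigl[2jq+(n-2)(q-1)(j+1)\bigr]\\
&=(1-j)q^2b^2+C_1qb-C_2 .\qedhere
\end{align*}
\end{proof}

\end{document}
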